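\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\Gt}{G^{\!\top}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Sol}{\mathbb{S}}
\newcommand{\Hw}{\mathbb{H}^2}
\newcommand{\Dat}{\mathbb{D}}
\newcommand{\LP}{L^2_{\mathcal P}}
\newcommand{\form}{\mathfrak{a}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
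\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Well-posedness of $G$-monotone McKean--Vlasov\\
FBSDEs with jumps by a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feng and Garry on existence, uniqueness and
stability for fully coupled McKean--Vlasov forward--backward SDEs with jumps. The
hypotheses are theirs: square-integrable data, and Lipschitz and expected
$G$-monotonicity conditions along tuple--law pairs. The horizon is any finite $T$, the
full-rank matrix $G$ may be rectangular, the jump intensity is only $\sigma$-finite, and
the interior coefficients may depend on the law of the whole tuple $(X,Y,Z,U)$.

We take the right-hand sides of the two equations as unknowns and show that the residual
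is strongly monotone with respect to an explicit nonsymmetric bilinear form. This one
inequality gives stability and uniqueness directly, and existence after one application
of Banach's fixed-point theorem. No continuation is needed, and the only tools from
stochastic analysis are the It\^o isometry, martingale representation and Doob's
inequality.
\end{abstract}

\section{Introduction}

We give a direct proof of well-posedness, on an arbitrary finite horizon and under
square-integrability, Lipschitz and $G$-monotonicity assumptions, for the system
\begin{equation}\label{eq:system}
\left\{\;\begin{aligned}
X_t&=\xi_0+\int_0^t b(s,\Theta_s,\mu_s)\,\diff s
 +\int_0^t\sigma(s,\Theta_s,\mu_s)\,\diff W_s\\
&\qquad+\int_0^t\!\!\int_E h(s,\Theta_s^-,\mu_s^-)(e)\,\Nt(\diff s,\diff e),\\[4pt]
Y_t&=g(X_T,\Law(X_T))+\int_t^T f(s,\Theta_s,\mu_s)\,\diff s\\
&\qquad-\int_t^T Z_s\,\diff W_s-\int_t^T\!\!\int_E U_s(e)\,\Nt(\diff s,\diff e).
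\end{aligned}\right.
\end{equation}
Here $W$ is a Brownian motion and $\Nt$ is an independent compensated Poisson random
measure whose mark measure $\nu$ may have infinite mass. The tuples
$\Theta_t=(X_t,Y_t,Z_t,U_t)$ and $\Theta_t^-=(X_{t-},Y_{t-},Z_t,U_t)$ take values in
\[
\mathcal H:=\R^n\times\R^m\times\R^{m\times d}\times L^2(\nu;\R^m),
\]
and $\mu_t$, $\mu_t^-$ are their laws.

The result is due to Feng and Garry~\cite[Theorems~3.1, 3.3 and~3.5]{FG}, and their
proof is our main point of comparison. They multiply the coefficients by a parameter
$\lambda$ and add arbitrary forcing terms. A first contraction solves the forced system
for small $\lambda$. An a~priori estimate, uniform for $\lambda$ away from zero, then
feeds a second contraction, which is applied repeatedly to raise $\lambda$ to one. Their
sequel~\cite{FG2} quotes this theorem and uses continuation again for the Euler scheme.

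Continuation under monotonicity goes back to Hu and Peng~\cite{HuPeng},
Yong~\cite{Yong}, and Peng and Wu~\cite{PengWu}; the matrix $G$ and the two rank cases
come from the last of these. The monotone theory was extended to jumps by Wu~\cite{Wu},
to mean-field equations by Bensoussan, Yam and Zhang~\cite{BYZ}, and to mean-field
equations with jumps by Li and Min~\cite{LiMin}.

Closest to our method are two Hilbert-space formulations in which the forward drift is
the unknown. Meynard~\cite{Meynard} characterises solutions as zeros of a monotone
operator, strongly monotone under suitable hypotheses, and computes them by
extragradient iterations. His systems have equal forward and backward dimensions,
additive Brownian noise, and coefficients independent of $Z$. Keyworth~\cite{Keyworth}
treats an absolutely continuous forward component in a general filtration, and obtains
existence by continuation from an affine system. Neither setting
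contains~\eqref{eq:system}.

We take as unknown the list $w$ of \emph{all} right-hand sides: initial value, forward
drift and integrands, terminal value, and driver. Integration and martingale
representation turn $w$ into a tuple $\Theta^w$. Evaluating the coefficients along this
tuple gives a new list $F(\Theta^w)$, and \eqref{eq:system} becomes
\[
R(w):=w-F(\Theta^w)=0 .
\]
Under the assumptions of~\cite{FG}, recalled in Section~\ref{sec:model}, we obtain:
\begin{enumerate}[label=(\roman*)]
\item a bounded, coercive, nonsymmetric bilinear form $\form$ such that
\[
\form\big(R(w)-R(w'),\,w-w'\big)\ge\|w-w'\|^2
\]
(Lemma~\ref{lem:key});
\item stability with an explicit constant, and uniqueness, from the boundedness of
$\form$ (Theorems~\ref{thm:stab} and~\ref{thm:uniq});
\item existence, because $w\mapsto w-\tau JR(w)$ is a contraction for an explicit
$\tau>0$, where $J$ is the operator representing $\form$ (Theorem~\ref{thm:main}).
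\end{enumerate}
The homotopy, the small-coupling base case and the continuation step all disappear. We
also use no solvability theorem for nonlinear SDEs or BSDEs, no pathwise It\^o formula,
and no Burkholder--Davis--Gundy or Gr\"onwall inequality.

The separate ingredients are classical. The skew part of $\form$ is the duality between
linear forward and backward equations~\cite{Bismut}, in the $G$-paired form
of~\cite{PengWu}. Its symmetric part uses the exponential weights familiar
from~\cite{EPQ,PardouxTang}. The contraction in (iii) is
Zarantonello's~\cite{Zarantonello}. Testing an equation against a linear image of the
unknown is also an old device; see Petryshyn~\cite{Petryshyn} and the $T$-coercivity
method of~\cite{BCZ}. Our contribution is the choice of unknown and of $\form$, which
brings the whole of~\eqref{eq:system}, in both rank cases, within reach of Zarantonello's
argument.

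Section~\ref{sec:model} fixes the setting and Section~\ref{sec:main} contains the
statements, which are proved in Section~\ref{sec:proof}. The example in
Section~\ref{sec:example} explains why $\form$ is not symmetric.
Section~\ref{sec:conclusion} offers closing comments, and Appendix~\ref{app:law} checks
that law flows are measurable.

\section{The Brownian--Poisson system}\label{sec:model}

Fix $T>0$ and $n,m,d\ge1$. Let $\nu$ be a $\sigma$-finite measure on a countably
generated space $(E,\mathcal E)$. On a complete probability space, let $W$ be a
$d$-dimensional Brownian motion, $N$ a Poisson random measure with intensity
$\diff t\,\nu(\diff e)$, and $\F_0$ a $\sigma$-field, the three being independent. We use
the usual augmentation $(\F_t)$ of the filtration they generate, and put
$\Nt:=N-\diff t\,\nu(\diff e)$.

The two noises play the same role in the proof, so we merge them. The space
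$\mathcal K_j:=\R^{j\times d}\times L^2(\nu;\R^j)$, with the Frobenius norm on the first
factor, is a separable Hilbert space, and $\mathcal H=\R^n\times\R^m\times\mathcal K_m$.
All norms on these state spaces are written $|\cdot|$. Matrices act on $\mathcal K_j$
column by column and mark by mark. For a separable Hilbert space $H$, let $\LP(H)$ be the
space of predictable $H$-valued processes in $L^2(\diff t\otimes\diff\Prob)$. For
$c=(c^W,c^N)\in\LP(\mathcal K_j)$ set
\[
\int_0^t c_s\,\diff M_s:=\int_0^t c^W_s\,\diff W_s
+\int_0^t\!\!\int_E c^N_s(e)\,\Nt(\diff s,\diff e),
\]
where, as usual, $c^N$ is identified with a predictable function of $(s,\omega,e)$.

Besides Doob's $L^2$ inequality we use two standard facts. First, this integral is a
square-integrable c\`adl\`ag martingale, and~\cite[Chapter~4]{Applebaum}
\begin{equation}\label{eq:isometry}
\E\Big\langle\int_0^t c_s\,\diff M_s,\int_0^t c'_s\,\diff M_s\Big\rangle
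=\E\int_0^t\inner{c_s}{c'_s}\,\diff s .
\end{equation}
Second, for every $\zeta\in L^2(\F_T;\R^j)$ there is $V\in\LP(\mathcal K_j)$ with
\begin{equation}\label{eq:rep}
\zeta=\E[\zeta\mid\F_0]+\int_0^T V_s\,\diff M_s .
\end{equation}
For trivial $\F_0$ see~\cite[\S5.3]{Applebaum} and~\cite[Lemma~2.3]{TangLi}. The general
case follows by multiplying by bounded $\F_0$-measurable variables and taking the closed
linear span, using~\eqref{eq:isometry}.

Write $V:=(Z,U)$ and $\Sigma:=(\sigma,h)$. The coefficients are Borel maps
\[
(b,\Sigma,f):[0,T]\times\mathcal H\times\mathcal P_2(\mathcal H)
\to\R^n\times\mathcal K_n\times\R^m,
\qquad g:\R^n\times\mathcal P_2(\R^n)\to\R^m,
\]
where $\mathcal P_2$ denotes the probability measures with finite second moment, under
the quadratic Wasserstein distance $W_2$. The initial value $\xi_0$ is
$\F_0$-measurable.

\smallskip\noindent\textbf{Differences.}
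Given $\Theta,\Theta'\in L^2(\F_t;\mathcal H)$ and $X_T,X_T'\in L^2(\F_T;\R^n)$, put
$\delta\Theta:=\Theta-\Theta'$, likewise for components, and
\[
\begin{aligned}
\delta\psi&:=\psi(t,\Theta,\Law(\Theta))-\psi(t,\Theta',\Law(\Theta')),
\qquad\psi\in\{b,\sigma,h,\Sigma,f\},\\
\delta g&:=g(X_T,\Law(X_T))-g(X_T',\Law(X_T')).
\end{aligned}
\]
The inequalities below are required for all such inputs and all $t$ outside one
Lebesgue-null set. The four assumptions are those of~\cite[Section~2]{FG}.

\begin{assumption}[Integrability]\label{ass:int}
$\E|\xi_0|^2<\infty$ and $\int_0^T|(b,\Sigma,f)(t,0,\delta_0)|^2\,\diff t<\infty$, where
$\delta_0$ is the Dirac mass at $0$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
For some $L\ge0$, almost surely,
\begin{align*}
|\delta b|+|\delta\sigma|+|\delta h|+|\delta f|
&\le L\big(|\delta X|+|\delta Y|+|\delta Z|+|\delta U|
+W_2(\Law(\Theta),\Law(\Theta'))\big),\\
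|\delta g|&\le L\big(|\delta X_T|+W_2(\Law(X_T),\Law(X_T'))\big).
\end{align*}
\end{assumption}

\begin{assumption}[Full rank]\label{ass:G}
The matrix $G\in\R^{m\times n}$ has rank $\min\{m,n\}$. Its largest singular value is
$\|G\|$ and its smallest is $c_G^{-1/2}$.
\end{assumption}

\begin{assumption}[$G$-monotonicity]\label{ass:mono}
There are $\alpha,\beta_1,\beta_2\ge0$ such that
\[
\E\inner{\delta g}{G\delta X_T}\ge\alpha\,\E|G\delta X_T|^2
\]
and
\begin{multline*}
\E\big[\inner{\delta f}{G\delta X}-\inner{\delta b}{\Gt\delta Y}
-\inner{\delta\Sigma}{\Gt\delta V}\big]\\
\ge\beta_1\,\E\big[|\Gt\delta Y|^2+|\Gt\delta V|^2\big]+\beta_2\,\E|G\delta X|^2 .
\end{multline*}
Moreover $\alpha+\beta_1>0$ and $\beta_1+\beta_2>0$; if $m<n$ then $\beta_1>0$, and if
$m>n$ then $\alpha,\beta_2>0$.
\end{assumption}

\begin{remark}[Mean-square Lipschitz bounds]
The joint law of $(\Theta,\Theta')$ is a coupling of its marginals, so
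\begin{equation}\label{eq:coupling}
W_2(\Law(\Theta),\Law(\Theta'))^2\le\E|\delta\Theta|^2,
\end{equation}
and similarly for $X_T,X_T'$. Also
$|\delta X|+|\delta Y|+|\delta Z|+|\delta U|\le2|\delta\Theta|$. With $\Lambda:=1+9L^2$,
Assumption~\ref{ass:lip} and Minkowski's inequality therefore give
\begin{equation}\label{eq:lip}
\E\big[|\delta b|^2+|\delta\Sigma|^2+|\delta f|^2\big]\le\Lambda\,\E|\delta\Theta|^2,
\qquad
\E|\delta g|^2\le\Lambda\,\E|\delta X_T|^2 .
\end{equation}
\end{remark}

\begin{remark}[The two rank cases]\label{rem:cases}
The restrictions on $\alpha,\beta_1,\beta_2$ imply that one of the following holds. We
fix one that does, and define $\gamma>0$ accordingly.
\begin{itemize}
\item[(A)] $n\ge m$ and $\beta_1>0$. With $\gamma:=\beta_1/c_G$ we have
$\beta_1|\Gt y|^2\ge\gamma|y|^2$ for $y\in\R^m$, and hence also for
$y\in\mathcal K_m$.
\item[(B)] $m\ge n$ and $\alpha,\beta_2>0$. With $\gamma:=\min\{\alpha,\beta_2\}/c_G$ we
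have $\min\{\alpha,\beta_2\}|Gx|^2\ge\gamma|x|^2$ for $x\in\R^n$.
\end{itemize}
\end{remark}

\section{Main results}\label{sec:main}

\paragraph{Solution spaces.}
Let $\Hw$ consist of the tuples $\Theta=(X,Y,V)$ with $X,Y$ c\`adl\`ag and adapted, $V$
predictable, and $\E\int_0^T|\Theta_t|^2\,\diff t<\infty$. Let $\Sol\subset\Hw$ be the
subspace on which
\[
\|\Theta\|_{\Sol}^2:=\E\sup_{t\le T}|X_t|^2+\E\sup_{t\le T}|Y_t|^2
+\E\int_0^T|V_t|^2\,\diff t
\]
is finite. Tuples are identified when this expression vanishes on their difference.

Call $\Theta\in\Hw$ \emph{admissible} if $\E|X_T|^2<\infty$, which is the condition for
the terminal value in~\eqref{eq:system} to be defined. For admissible $\Theta$ write
\[
\psi[\Theta]_t:=\psi(t,\Theta_t^-,\mu_t)\quad(\psi\in\{b,\Sigma,f\}),
\qquad g[\Theta]:=g(X_T,\Law(X_T)),
\]
with $\mu$ the Borel law flow of Lemma~\ref{lem:law}. By that lemma $\psi[\Theta]$ is
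predictable, and inserting or removing left limits changes it only on a
$\diff t\otimes\diff\Prob$-null set. A \emph{solution in $\Hw$} is an admissible tuple for
which the integrals in~\eqref{eq:system} exist and both identities hold almost surely
for all $t$.

\begin{theorem}[Stability]\label{thm:stab}
For $k=1,2$, let $\Theta^k\in\Hw$ solve \eqref{eq:system} with data
$(\xi_0^k,b^k,\Sigma^k,f^k,g^k)$. If the first system satisfies
Assumptions~\ref{ass:lip}--\ref{ass:mono}, then
\begin{equation}\label{eq:stab}
\|\Theta^1-\Theta^2\|_{\Sol}^2\le C_{\mathrm{stab}}\,P,
\end{equation}
where
\[
P:=\E|\xi_0^1-\xi_0^2|^2+\E\big|g^1[\Theta^2]-g^2[\Theta^2]\big|^2
+\sum_{\psi\in\{b,\Sigma,f\}}\E\int_0^T
\big|\psi^1[\Theta^2]_t-\psi^2[\Theta^2]_t\big|^2\,\diff t .
\]
The constant is given in~\eqref{eq:Cstab}. It depends only on $T$ and the parameters
$L$, $\|G\|$, $c_G$, $\alpha$, $\beta_1$, $\beta_2$ of the first system, and in particular
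not on $n$, $m$, $d$ or $\nu$.
\end{theorem}
\noindent The proof is in Section~\ref{sub:stab}.

\begin{theorem}[Uniqueness]\label{thm:uniq}
If Assumptions~\ref{ass:lip}--\ref{ass:mono} hold, any two solutions
of~\eqref{eq:system} in $\Hw$ with the same initial value coincide.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:stab} with identical data, so that $P=0$.
\end{proof}

\begin{theorem}[Global well-posedness]\label{thm:main}
Let $T>0$ and let Assumptions~\ref{ass:int}--\ref{ass:mono} hold. Then
\eqref{eq:system} has a solution in $\Sol$. It is the only solution in $\Hw$, and it obeys
the stability estimate~\eqref{eq:stab}.
\end{theorem}
\noindent The proof is in Section~\ref{sub:exist}.

\section{Proof of well-posedness}\label{sec:proof}

Lemma~\ref{lem:linear} describes the system with prescribed right-hand sides.
Lemma~\ref{lem:key} is the monotonicity inequality, and both remaining theorems are read
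off from it. Throughout,
\[
\kappa:=1+2\Lambda,\qquad K:=4\Lambda^2e^{\kappa T}.
\]

\subsection{Prescribed right-hand sides}

Let $\Dat$ be the Hilbert space of pairs $w=(p,q)$ of forward and backward data,
\[
\begin{aligned}
p&=(\xi,a,c)\in L^2(\F_0;\R^n)\times\LP(\R^n)\times\LP(\mathcal K_n),\\
q&=(\eta,\phi)\in L^2(\F_T;\R^m)\times\LP(\R^m),
\end{aligned}
\]
with $\|w\|^2:=\|p\|^2+\|q\|^2$ and
\[
\begin{aligned}
\|p\|^2&:=e^{\kappa T}\,\E|\xi|^2
+\E\int_0^Te^{\kappa(T-t)}\big(|a_t|^2+|c_t|^2\big)\,\diff t,\\
\|q\|^2&:=2\Lambda e^{\kappa T}\,\E|\eta|^2+\E\int_0^Te^{\kappa t}|\phi_t|^2\,\diff t .
\end{aligned}
\]
The corresponding inner products are written $(\cdot\mid\cdot)$. All the weights lie in
$[1,2\Lambda e^{\kappa T}]$. For $w\in\Dat$ consider
\begin{equation}\label{eq:linear}
X_t=\xi+\int_0^ta_s\,\diff s+\int_0^tc_s\,\diff M_s,
\qquad
Y_t=\eta+\int_t^T\phi_s\,\diff s-\int_t^TV_s\,\diff M_s .
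\end{equation}

\begin{lemma}[The linear system]\label{lem:linear}
For each $w\in\Dat$, \eqref{eq:linear} has exactly one solution $\Theta^w=(X,Y,V)$ in
$\Hw$. The process $X$ is a linear function of $p$, the pair $(Y,V)$ is a linear function
of $q$, and
\begin{align}
\E|X_T|^2+2\Lambda\,\E\int_0^Te^{\kappa(T-t)}|X_t|^2\,\diff t&\le\|p\|^2,\label{eq:fwd}\\
2\Lambda\,\E\int_0^Te^{\kappa t}\big(|Y_t|^2+|V_t|^2\big)\,\diff t&\le\|q\|^2,\label{eq:bwd}\\
\|\Theta^w\|_{\Sol}^2&\le(8+4T)\|w\|^2.\label{eq:sup}
\end{align}
Furthermore,
\begin{equation}\label{eq:dual}
\begin{aligned}
\Gamma(p,q)&:=\E\inner{\eta}{GX_T}+\E\int_0^T\inner{\phi_t}{GX_t}\,\diff t\\
&\phantom{:}=\E\inner{\xi}{\Gt Y_0}
+\E\int_0^T\big(\inner{a_t}{\Gt Y_t}+\inner{c_t}{\Gt V_t}\big)\,\diff t ,
\end{aligned}
\end{equation}
and the bilinear form $\Gamma$ satisfies $|\Gamma(p,q)|\le\|G\|\,\|p\|\,\|q\|$.
\end{lemma}

\begin{proof}
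\emph{Solvability.} The first equation defines $X$. Apply \eqref{eq:rep} to
$\zeta:=\eta+\int_0^T\phi_s\,\diff s$ and set
$Y_t:=\E[\zeta\mid\F_0]-\int_0^t\phi_s\,\diff s+\int_0^tV_s\,\diff M_s$. This solves the
second equation. For uniqueness, take $q=0$: conditioning on $\F_t$ gives $Y_t=0$, and
then $V=0$ by~\eqref{eq:isometry}.

\emph{A product rule.} Let $S=B+Q$, where $B_t=\int_0^ta_s\,\diff s$ and
$Q_t=S_0+\int_0^tc_s\,\diff M_s$ are adapted with square-integrable $S_0,a,c$. Let
$S'=B'+Q'$ be another such process of the same dimension. The isometry, the martingale
property and ordinary calculus give, respectively,
\begin{gather*}
\E\inner{Q_t}{Q_t'}=\E\inner{S_0}{S_0'}+\E\int_0^t\inner{c_s}{c_s'}\,\diff s,
\qquad
\E\inner{B_t}{Q_t'}=\E\int_0^t\inner{a_s}{Q_s'}\,\diff s,\\
\inner{B_t}{B_t'}=\int_0^t\big(\inner{a_s}{B_s'}+\inner{B_s}{a_s'}\big)\,\diff s .
\end{gather*}
The term $\E\inner{Q_t}{B_t'}$ is treated like the second one. Adding the four terms, we
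see that $t\mapsto\E\inner{S_t}{S_t'}$ is absolutely continuous, with
\begin{equation}\label{eq:product}
\frac{\diff}{\diff t}\E\inner{S_t}{S_t'}
=\E\big[\inner{a_t}{S_t'}+\inner{S_t}{a_t'}+\inner{c_t}{c_t'}\big]
\quad\text{for a.e.\ }t.
\end{equation}

\emph{Estimates and duality.} By \eqref{eq:product}, Young's inequality and
$\kappa=1+2\Lambda$,
\begin{align*}
\frac{\diff}{\diff t}\big(e^{\kappa(T-t)}\E|X_t|^2\big)
&=e^{\kappa(T-t)}\,\E\big[-\kappa|X_t|^2+2\inner{X_t}{a_t}+|c_t|^2\big]\\
&\le e^{\kappa(T-t)}\,\E\big[-2\Lambda|X_t|^2+|a_t|^2+|c_t|^2\big],\\
\frac{\diff}{\diff t}\big(e^{\kappa t}\E|Y_t|^2\big)
&=e^{\kappa t}\,\E\big[\kappa|Y_t|^2-2\inner{Y_t}{\phi_t}+|V_t|^2\big]\\
&\ge e^{\kappa t}\,\E\big[|Y_t|^2+|V_t|^2-\tfrac1{2\Lambda}|\phi_t|^2\big].
\end{align*}
Integration over $[0,T]$ yields \eqref{eq:fwd} and~\eqref{eq:bwd}. Integrating
\eqref{eq:product} with $S=GX$ and $S'=Y$ yields~\eqref{eq:dual}. The bound on $\Gamma$
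follows from its definition, Cauchy--Schwarz and~\eqref{eq:fwd}.

Finally, $|Y_t|\le\E\big[|\eta|+\int_0^T|\phi_s|\,\diff s\bigm|\F_t\big]$. Doob's
inequality and Cauchy--Schwarz thus give $\E\sup_t|Y_t|^2\le4(1+T)\|q\|^2$, and they
also give $\E\sup_t|X_t|^2\le(8+2T)\|p\|^2$. Together with \eqref{eq:bwd} this
proves~\eqref{eq:sup}.
\end{proof}

\subsection{The monotonicity inequality}

Let Assumptions~\ref{ass:lip}--\ref{ass:mono} hold. With the case and the constant
$\gamma$ fixed in Remark~\ref{rem:cases}, put
\[
(k_1,k_2):=\begin{cases}(K+1,\,1)&\text{in case (A)},\\
(1,\,K+1)&\text{in case (B)},\end{cases}
\qquad k_3:=\frac{K(K+1)}{\gamma},
\]
and define, for $w'=(p',q')$ and $w=(p,q)$ in $\Dat$,
\begin{equation}\label{eq:form}
\form(w',w):=4k_1(p'\mid p)+4k_2(q'\mid q)+k_3\big[\Gamma(p',q)-\Gamma(p,q')\big].
\end{equation}
The bracket vanishes when $w'=w$, and its modulus is at most $\|G\|\,\|w'\|\,\|w\|$.
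Hence
\begin{equation}\label{eq:formbounds}
\form(w,w)\ge4\|w\|^2,\qquad
|\form(w',w)|\le A\,\|w'\|\,\|w\|,\qquad A:=4(K+1)+k_3\|G\| .
\end{equation}

For admissible $\Theta$, collect the right-hand sides of \eqref{eq:system} in
\[
F(\Theta):=\big((\xi_0,\,b[\Theta],\,\Sigma[\Theta]),\ (g[\Theta],\,f[\Theta])\big).
\]
By Fubini, $\Theta_t\in L^2(\F_t;\mathcal H)$ for a.e.\ $t$. So \eqref{eq:lip} and
Assumption~\ref{ass:mono} apply, at a.e.\ $t$, to any two admissible tuples. In particular
$F(\Theta)-F(\Theta')\in\Dat$, even without Assumption~\ref{ass:int}.

\begin{lemma}[Strong monotonicity of the residual]\label{lem:key}
Let Assumptions~\ref{ass:lip}--\ref{ass:mono} hold. Let $\Theta,\Theta'$ be admissible,
with $\Theta-\Theta'=\Theta^w$ for some $w\in\Dat$, and put
$\bar w:=F(\Theta)-F(\Theta')$. Then
\begin{equation}\label{eq:key}
\|\bar w\|\le K\|w\|\qquad\text{and}\qquad\form(w-\bar w,\,w)\ge\|w\|^2 .
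\end{equation}
\end{lemma}

\begin{proof}
Write $w=(p,q)$ and $\bar w=(\bar p,\bar q)$, so that
$\bar p=(0,\delta b,\delta\Sigma)$ and $\bar q=(\delta g,\delta f)$. Since
$\delta\Theta=\Theta^w$, \eqref{eq:fwd} and \eqref{eq:bwd} imply
\begin{equation}\label{eq:XY}
\begin{aligned}
\cX&:=\E|\delta X_T|^2+\E\int_0^T|\delta X_t|^2\,\diff t\le\|p\|^2,\\
\cY&:=\E\int_0^T\big(|\delta Y_t|^2+|\delta V_t|^2\big)\,\diff t\le\|q\|^2 .
\end{aligned}
\end{equation}

\emph{Step 1 (the symmetric terms).} By \eqref{eq:lip}, followed by \eqref{eq:fwd} in the
first line and \eqref{eq:bwd} in the second,
\begin{align*}
2\|\bar p\|^2&\le2\Lambda\,\E\int_0^Te^{\kappa(T-t)}|\delta\Theta_t|^2\,\diff t
\le\|p\|^2+K\cY,\\
2\|\bar q\|^2&\le K\,\E|\delta X_T|^2
+2\Lambda\,\E\int_0^Te^{\kappa t}|\delta\Theta_t|^2\,\diff t
\le\|q\|^2+K\cX .
\end{align*}
Adding and using \eqref{eq:XY} gives $2\|\bar w\|^2\le(K+1)\|w\|^2$. As $K\ge1$, the first
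claim follows. In any Hilbert space $2(u-v\mid u)\ge\|u\|^2-\|v\|^2$, so we also get
\begin{equation}\label{eq:sym}
4(p-\bar p\mid p)\ge\|p\|^2-K\cY,
\qquad
4(q-\bar q\mid q)\ge\|q\|^2-K\cX .
\end{equation}

\emph{Step 2 (the skew term).} By bilinearity,
$\Gamma(p-\bar p,q)-\Gamma(p,q-\bar q)=\Gamma(p,\bar q)-\Gamma(\bar p,q)$. Evaluate
$\Gamma(p,\bar q)$ by the first line of \eqref{eq:dual} and $\Gamma(\bar p,q)$ by the
second. The difference equals
\[
\E\inner{\delta g}{G\delta X_T}
+\E\int_0^T\big(\inner{\delta f_t}{G\delta X_t}-\inner{\delta b_t}{\Gt\delta Y_t}
-\inner{\delta\Sigma_t}{\Gt\delta V_t}\big)\,\diff t .
\]
By Assumption~\ref{ass:mono} and Remark~\ref{rem:cases}, this is at least $\gamma\cY$ in
case~(A) and at least $\gamma\cX$ in case~(B).

\emph{Step 3 (summation).} Insert \eqref{eq:sym} and Step~2 into~\eqref{eq:form}. In
case~(A),
\begin{align*}
\form(w-\bar w,w)&\ge(K+1)\big(\|p\|^2-K\cY\big)+\big(\|q\|^2-K\cX\big)+K(K+1)\cY\\
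&=\|w\|^2+K\big(\|p\|^2-\cX\big).
\end{align*}
In case~(B),
\begin{align*}
\form(w-\bar w,w)&\ge\big(\|p\|^2-K\cY\big)+(K+1)\big(\|q\|^2-K\cX\big)+K(K+1)\cX\\
&=\|w\|^2+K\big(\|q\|^2-\cY\big).
\end{align*}
In both cases the last term is nonnegative by~\eqref{eq:XY}.
\end{proof}

\subsection{Stability}\label{sub:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We may assume $P<\infty$. Build $\Dat$ and $\form$ from the constants of the first system,
and let $F^k$ be the map $F$ of system~$k$. Set
\[
\bar w:=F^1(\Theta^1)-F^1(\Theta^2),\qquad
r:=F^1(\Theta^2)-F^2(\Theta^2),\qquad w:=\bar w+r .
\]
We have seen that $\bar w\in\Dat$, and $\|r\|^2\le2\Lambda e^{\kappa T}P$, so $w\in\Dat$.
Subtracting the two systems shows that $\Theta^1-\Theta^2$ solves \eqref{eq:linear} with
data $w$. It therefore equals $\Theta^w$. Lemma~\ref{lem:key} and \eqref{eq:formbounds}
now give
\[
\|w\|^2\le\form(r,w)\le A\,\|r\|\,\|w\| .
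\]
Thus $\|w\|\le A\|r\|$, and \eqref{eq:sup} yields \eqref{eq:stab} with
\begin{equation}\label{eq:Cstab}
C_{\mathrm{stab}}:=2\Lambda e^{\kappa T}(8+4T)A^2 .
\end{equation}
This constant involves only the parameters listed in the theorem.
\end{proof}

\subsection{Existence}\label{sub:exist}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only existence remains. Assumption~\ref{ass:int} gives $F(0)\in\Dat$, and each $\Theta^w$
is admissible by~\eqref{eq:sup}. Hence $R(w):=w-F(\Theta^w)$ maps $\Dat$ into itself. By
the Riesz theorem there is a linear operator $J$ on $\Dat$, of norm at most $A$, with
$(Jw'\mid w)=\form(w',w)$. Lemma~\ref{lem:key}, applied to
$\Theta^w-\Theta^{w'}=\Theta^{w-w'}$, gives
\[
\|JR(w)-JR(w')\|\le\ell\,\|w-w'\|,
\qquad
\big(JR(w)-JR(w')\bigm|w-w'\big)\ge\|w-w'\|^2,
\]
where $\ell:=A(K+1)>1$. Put $\tau:=\ell^{-2}$ and $\Psi(w):=w-\tau JR(w)$. Expanding the
square,
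\begin{equation}\label{eq:contraction}
\|\Psi(w)-\Psi(w')\|^2\le(1-2\tau+\tau^2\ell^2)\|w-w'\|^2=(1-\tau)\|w-w'\|^2 .
\end{equation}
By Banach's theorem $\Psi$ has a fixed point $w$. There $JR(w)=0$, so
\[
4\|R(w)\|^2\le\form\big(R(w),R(w)\big)=\big(JR(w)\bigm|R(w)\big)=0 .
\]
Thus $w=F(\Theta^w)$, and for these data \eqref{eq:linear} is~\eqref{eq:system}. So
$\Theta^w$ is a solution, and it lies in $\Sol$ by~\eqref{eq:sup}.
\end{proof}

\section{An example}\label{sec:example}

One may ask whether a better choice of weights would make $R$ itself strongly monotone,
so that $J$ could be omitted. This already fails for a linear system without law
dependence.

\begin{example}[No equivalent inner product suffices]\label{ex:skew}
Let $n=m=2$ and identify $\R^2$ with $\mathbb C$. Take $G=I$, $T=\pi/2$, $\xi_0=0$ and, at
a point $(x,y,v)\in\mathcal H$,
\[
b=-(1+2i)y,\qquad\Sigma=-v,\qquad f=(1+2i)x,\qquad g=0 .
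\]
Assumptions~\ref{ass:int}--\ref{ass:mono} hold with $\alpha=0$ and $\beta_1=\beta_2=1$, and
$R$ is complex-linear. For the deterministic data
$w=\big((0,\cos t,0),(0,i\sin t)\big)$ we find
\[
\Theta^w_t=(\sin t,\ i\cos t,\ 0),\qquad F(\Theta^w)=(2-i)w,\qquad R(w)=(-1+i)w .
\]
The damped Picard map $I-\tau R$ multiplies $w$ by $1+\tau-i\tau$, so its iterates from
$w$ diverge for every $\tau>0$. If $R$ were strongly monotone for some inner product
equivalent to that of $\Dat$, the computation in \eqref{eq:contraction} would make
$I-\tau R$ a contraction in the associated norm for small $\tau>0$. Consequently no
bounded, coercive, \emph{symmetric} form can replace $\form$ in Lemma~\ref{lem:key}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{ass:int}--\ref{ass:mono}, existence, uniqueness and stability
for~\eqref{eq:system} all follow from~\eqref{eq:key}. The jumps enter the argument through
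the isometry and the representation property, which is why the mass of $\nu$ plays no
part. Apart from measurability, the law dependence enters through the mean-square
bounds~\eqref{eq:lip} and Assumption~\ref{ass:mono}. By \eqref{eq:contraction}
and~\eqref{eq:sup}, the iterates of $\Psi$ from any starting point give tuples converging
geometrically in $\Sol$ to the solution. Our step size is exponentially small in
$(1+L^2)T$, however, and we make no claim of numerical efficiency. Finding a form with
better constants is a natural further problem.

\appendix
\section{Measurability of the law flow}\label{app:law}

The following routine fact, which also appears in~\cite[Appendix~A]{FG}, is needed to give
\eqref{eq:system} a meaning. We use the convention $X_{0-}=X_0$, $Y_{0-}=Y_0$.

\begin{lemma}[Borel law flow]\label{lem:law}
Let $\Theta\in\Hw$. Then $\Theta^-=\Theta$ holds $\diff t\otimes\diff\Prob$-a.e., and there
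is a Borel map $\mu:[0,T]\to\mathcal P_2(\mathcal H)$ with
$\mu_t=\Law(\Theta_t)=\Law(\Theta_t^-)$ for a.e.\ $t$. For a Borel coefficient $\psi$, the
process $\psi(t,\Theta_t^-,\mu_t)$ is predictable, and its
$\diff t\otimes\diff\Prob$-class does not depend on the versions of $\Theta$ and $\mu$.
\end{lemma}

\begin{proof}
A c\`adl\`ag path has at most countably many jumps, which gives the first assertion. Since
$\mathcal H$ is separable, the finite sums $\sum_i\mathbf 1_{I_i}(t)\zeta_i(\omega)$, with
disjoint Borel sets $I_i$ and $\zeta_i\in L^2(\Omega;\mathcal H)$, are dense in
$L^2([0,T]\times\Omega;\mathcal H)$. Choose such sums $\Theta^{(k)}$ with
$\sum_k\E\int_0^T|\Theta_t^{(k)}-\Theta_t|^2\,\diff t<\infty$. On a Borel set of times of
full measure we then have $\E|\Theta_t|^2<\infty$ and
$\E|\Theta^{(k)}_t-\Theta_t|^2\to0$. On that set, \eqref{eq:coupling} shows that
$\mu_t:=\Law(\Theta_t)$ is the pointwise $W_2$-limit of the simple Borel maps
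$t\mapsto\Law(\Theta^{(k)}_t)$. Setting $\mu_t:=\delta_0$ elsewhere gives a Borel flow.

The process $\psi(t,\Theta^-_t,\mu_t)$ is a Borel function of predictable processes with
values in separable metric spaces, so it is predictable. A change of versions alters its
arguments only on a $\diff t\otimes\diff\Prob$-null set.
\end{proof}

\end{document}
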